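# Self-Distillation Beyond Label Averaging: Distribution-Free Noise Removal and the Price of Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated self-distillation is known to remove label noise from a linear probe when the softmax is linearized and the Gram matrix has an exact block structure. We analyze the same procedure with the exact softmax, for arbitrary data distributions, and measure its error on fresh inputs. With fixed features, $t$ rounds at weight decay $\lambda$ obey the same oracle inequality as one round at weight decay $t\lambda$, which gives the rate $n^{-1/2}$. With learned features, self-distillation still removes the noise. Globally trained two-layer ReLU networks become consistent for every distribution, even if the first teacher memorizes all its labels, and norm-regularized models of complexity $n^{-1/2}$ attain the rate $n^{-1/4}$. We prove that the exponent $1/4$ is sharp for this family. In our construction, later students convert memorized noise into systematic errors on fresh inputs, and no stopping time recovers the accuracy of one well-regularized round.

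## 1 Introduction

In self-distillation, a model is retrained on its own soft predictions, often for several rounds (Hinton et al., 2015; Furlanello et al., 2018). After the first round the given labels are never consulted again. Nevertheless, later students often correct labels that the teacher memorized.

Jeong & Chung (2025) explain this effect for linear probing as *label averaging*. Each round multiplies the targets by a fixed smoothing matrix, so the true class prevails whenever it is the most frequent label in its cluster. They list three limitations of their analysis: the softmax is linearized, the noise guarantee needs a block Gram matrix, and the features are frozen or follow a postulated evolution. Their accuracy is also evaluated on the training inputs.

These limitations are tied to the mechanism. Once the softmax is exact and the features are trained, there is no fixed smoothing matrix to diagonalize. This raises a first question: **does repeated self-distillation remove label noise for an arbitrary data distribution, even when the features are learned?**

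A related view is that self-distillation amplifies regularization (Mobahi et al., 2020). It suggests a second question: **are many weakly regularized rounds statistically as good as one strongly regularized round?**

**Our Contributions**

- **Fixed features.** For any bounded feature map, we bound the test risk of the $t$-th exact-softmax student in terms of $t\lambda$ alone (Theorem 3.1).
- **Learned features.** We prove an oracle inequality for every norm-regularized model (Theorem 4.1). For two-layer ReLU networks, test accuracy tends to 100% whenever the true label is the most likely given label, including under instance-dependent noise (Corollary 4.1). In the block model, we determine the order of the number of rounds needed and prove that the hidden features collapse within each class (Corollary 4.2).
- **A matching lower bound.** With learned features, many small rounds can lose a square root in the rate. We construct a problem on which every student has test error at least $n^{-1/4-\varepsilon}$, while one tuned round has error $n^{-1/2+o(1)}$ (Theorem 5.1).

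**Related Works**

For the squared loss, self-distillation is a spectral filter. Mobahi et al. (2020) study it in Hilbert spaces. Pareek et al. (2024), Dang et al. (2026a) and Lecoiu et al. (2026) optimize variants of ridge regression that mix teacher predictions with labels. For the logistic loss, Das & Sanghavi (2023) and Dang et al. (2026b) use structured feature correlations. Takanami et al. (2025) analyze binary Gaussian mixtures by the replica method, and Javanmard et al. (2025) derive optimal retraining rules for Gaussian models by approximate message passing.

For neural networks, Dong et al. (2019) treat clusterable data in the kernel regime, and Allen-Zhu & Li (2023) treat a specific multi-view distribution. We know of no earlier distribution-free guarantee for repeated self-distillation with the exact softmax and learned features.

Self-distillation is a Bregman proximal iteration, and we use the three-point identity of Chen & Teboulle (1993). The comparison between iterated and one-shot regularization is classical in imaging (Scherzer & Weickert, 2000; Burger et al., 2016). We also use the known representation of two-layer weight decay as a norm on functions (Neyshabur et al., 2015; Bach, 2017).

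## 2 Preliminaries and Overview of Results

**Notation.** We write $\sigma$ for the softmax on $\mathbb R^K$, where $K\ge2$, and $e(k)$ for the $k$-th unit vector. The norm $\|\cdot\|$ is Euclidean or Frobenius. For arrays $u,v$ of $n$ vectors, let
$$\langle u,v\rangle_n=\frac1n\sum_i\langle u_i,v_i\rangle,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad \mathrm{KL}_n(u\|v)=\frac1n\sum_i\mathrm{KL}(u_i\|v_i).$$
A function is identified with the array of its values on the training inputs.

### 2.1 Setting: Self-Distillation with the Exact Softmax

We observe $n$ independent pairs $(x_i,\hat y_i)$ from a common distribution. Let $\pi(x)=\mathbb E[e(\hat y)\mid x]$ be the law of the given label. Starting from $p_{0,i}=e(\hat y_i)$, round $t$ computes
$$f_t\in\arg\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\mathsf{CE}\big(p_{t-1,i},\sigma(f(x_i))\big)+\lambda\,\Omega(f),\qquad p_{t,i}=\sigma(f_t(x_i)).\tag{1}$$
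Thus $f_1$ is the teacher, and all rounds use the same inputs. We call $\tau=t\lambda$ the *cumulative weight decay*.

**Fixed features.** Here $f(x)=\theta\phi(x)$ and $\Omega(f)=\|\theta\|^2/2$. The map $\phi$ takes values in the unit ball of a Hilbert space. This is the procedure of Jeong & Chung (2025).

**Learned features.** Here $\mathcal F$ is a linear space of $\mathbb R^K$-valued functions, and $\Omega=R$ is any norm for which the minima in (1) are attained. Its complexity is
$$\rho_n=\mathbb E\sup_{R(f)\le1}\frac1n\sum_{i,k}\epsilon_{ik}[f(x_i)]_k,$$
where the $\epsilon_{ik}$ are independent uniform signs. Ordinary weight decay gives two examples.

1. *ReLU networks.* Let $f(x)=\sum_ja_j\langle w_j,x\rangle_+$ with $\|x\|\le1$, and penalize $\frac12\sum_j(\|a_j\|^2+\|w_j\|^2)$. The induced norm is $R(f)=\inf\sum_j\|a_j\|\|w_j\|$, taken over all representations of $f$. By Carathéodory's theorem, global minimizers of any width above $nK$ solve (1). The contraction inequality, applied to each output coordinate, gives $\rho_n\le2K/\sqrt n$.
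2. *Diagonal networks.* Let $f=\sum_ja_jw_j\phi_j$ for a finite dictionary of functions $\phi_j$, and penalize $\frac12\sum_j(a_j^2+w_j^2)$. The first layer learns the scale of each feature. The unit ball of $R$ is $\mathrm{conv}\{\pm\phi_j\}$, so every polyhedral norm arises in this way.

We measure performance and approximation by
$$\mathcal E(f)=\mathbb E_x\|\sigma(f(x))-\pi(x)\|^2,\qquad \mathrm{App}(g)=\mathbb E_x\,\mathrm{KL}\big(\pi(x)\,\|\,\sigma(g(x))\big).$$
Let $\mathcal E_n$ be the version of $\mathcal E$ on the training inputs.

Let $y(x)$ be the true label. The test error $\mathrm{err}(f)$ is the probability that $y(x)$ is not the unique largest coordinate of $f(x)$. The noise has *gap* $\Delta$ if $[\pi(x)]_{y(x)}-[\pi(x)]_k\ge\Delta$ for all $x$ and all $k\ne y(x)$. For a corruption matrix $\mathbf C$, a positive gap is the condition $[\mathbf C]_{k,k}>[\mathbf C]_{k,k'}$. A mistake forces $\|\sigma(f(x))-\pi(x)\|^2\ge\Delta^2/2$, so
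$$\mathrm{err}(f)\le2\,\mathcal E(f)/\Delta^2.\tag{2}$$

### 2.2 Overview of Our Results

For this overview, suppose that $\pi=\sigma(g)$ for a model $g$ of bounded norm and that $\rho_n$ is of order $n^{-1/2}$. We suppress factors $n^{o(1)}$, and take $K$ and $1/\Delta$ to be of that size.

**Theorem 2.1 (Informal version of Theorem 3.1).** *With fixed features and arbitrarily small $\lambda$, stopping at $\tau\approx n^{-1/2}$ gives test error at most $n^{-1/2}$.*

**Theorem 2.2 (Informal version of Theorem 4.1).** *With learned features and arbitrarily small $\lambda$, stopping at $\tau\approx n^{-1/4}$ gives test error at most $n^{-1/4}$.*

Neither statement assumes that the teacher generalizes. The difference between the two rates is real.

**Theorem 2.3 (Informal version of Theorem 5.1).** *For some diagonal networks and all $\lambda\ll n^{-1/2}$, every student has test error at least about $n^{-1/4}$. One round with a larger $\lambda$ achieves $n^{-1/2}$.*

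Full proofs are in the Appendix.

## 3 Noise Removal with Fixed Features

**Theorem 3.1.** *There is a universal constant $C$ such that, for every distribution, every $\lambda>0$ and every $t\ge1$,*
$$\mathbb E\,\mathcal E(f_t)\le C\inf_\theta\Big\{\mathrm{App}(\theta\phi)+\tau\|\theta\|^2+\frac{K}{n\tau}\Big\}.$$

The bound does not depend on how $\tau$ is divided among the rounds. It requires no structure in the Gram matrix and no bound on the teacher's logits.

*Proof Sketch.* We track the correlation between the residuals $p_t-\pi$ and the features. Each round subtracts $\lambda\theta_t$ from this correlation. Monotonicity of the softmax aligns $\theta_t$ with it, up to a term controlled by the reference model. In a Hilbert norm, the correlation therefore shrinks whenever the risk is large. Its initial norm is only $O(n^{-1/2})$, so the risk cannot remain large for long. ∎

## 4 Noise Removal with Learned Features

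**Theorem 4.1.** *For every norm $R$, every distribution, every $\lambda>0$ and every $t\ge1$,*
$$\mathbb E\,\mathcal E(f_t)\le\inf_{g\in\mathcal F}\big\{4\,\mathrm{App}(g)+8\tau R(g)\big\}+\frac{12\rho_n\log K}{\tau}.$$

The last term measures the surviving noise, and $\tau R(g)$ measures the loss of signal. For ReLU networks, both vanish over a wide range of rounds.

**Corollary 4.1 (Universal consistency).** *Use two-layer ReLU networks on inputs $x=(\tilde x,1)/\sqrt2$, where $\tilde x$ lies in a Euclidean unit ball. Fix any distribution. For any sequences $\lambda_n,t_n$ with*
$$n^{-1/2}\ll t_n\lambda_n\ll1,$$
*we have $\mathbb E\,\mathcal E(f_{t_n})\to0$. If $y(x)$ is almost surely the unique maximizer of $\pi(x)$, then $\mathbb E\,\mathrm{err}(f_{t_n})\to0$.*

Jeong & Chung (2025, Appendix C) suggest that feature learning raises the intra-class correlation over the rounds, and derive consequences from that assumption. In their model, the inputs are unit vectors with inner product $c$ within a class, $d$ between classes of one superclass, and $0$ otherwise, where $1>c>d\ge0$. We can now determine what the trained features do.

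**Corollary 4.2 (Number of rounds and feature collapse).** *Fix $K$, $c$, $d$, the superclasses and a corruption matrix with positive gap. Corrupt the labels independently and train ReLU networks on these inputs. Let $n\to\infty$.*

*(a) If $\tau\ll n^{-1/2}$, then $\|p_t-p_0\|_n\to0$, so the noisy labels remain memorized.*

*(b) If $n^{-1/2}\ll\tau\ll1$, then the fraction of misclassified training inputs tends to zero in probability. Moreover, the hidden features $H(x)=(\langle w_j,x\rangle_+)_j$ and their class means $\bar H_k$ satisfy*
$$\frac{\sum_i\|H(x_i)-\bar H_{y_i}\|^2}{\sum_i\|H(x_i)\|^2}\to0\quad\text{in probability}.$$

*Proof Sketch of Theorem 4.1.* Define the dual seminorm $\|u\|_*=\sup_{R(f)\le1}\langle u,f\rangle_n$. The key result is deterministic.

**Lemma 4.1.** *Let $\delta=\|p_0-\pi\|_*$. For all $g\in\mathcal F$ and $t\ge1$,*
$$\mathrm{KL}_n(p_t\|\sigma(g))\le\mathrm{KL}_n(\pi\|\sigma(g))+\frac{2\delta\log K}{\tau}+(\delta+2\tau)R(g),\qquad R(f_t)\le\frac{\log K}{\tau}.$$

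Each round moves the predictions by at most $\lambda$ in the dual seminorm. A student that is far from $\pi$ must therefore have large norm. A large norm in turn forces a large decrease in the divergence during that round. Combining these facts gives decay at the rate $\delta/\tau$, and $\mathbb E\delta\le2\rho_n$. ∎

## 5 The Price of Feature Learning

For one well-regularized round, the standard bound has order $\rho_n$. Theorem 4.1 gives only $\sqrt{\rho_n}$. We show that repeated self-distillation can incur this loss.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and let $K=\lceil e^{\sqrt{\log n}}\rceil=n^{o(1)}$. For all large $n$, there are a diagonal network, with dictionary entries in $[-1,1]$, and a distribution with class-conditional label noise such that*
$$\pi=\sigma(g),\qquad R(g)\le2,\qquad\rho_n\le2K^4n^{-1/2},\qquad\Delta\ge1/(2K^2).$$
*With probability $1-o(1)$, both of the following hold.*

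*(a) For every $\lambda\le n^{-1/2}/K$ and every $t\ge1$, we have $\mathrm{err}(f_t)\ge n^{-1/4-\varepsilon}$.*

*(b) One round with $\lambda=K^6n^{-1/2}$ gives $\mathrm{err}(f_1)\le n^{-1/2+o(1)}$.*

On any problem with these parameters, Theorem 4.1 and (2) give expected error $n^{-1/4+o(1)}$ for each $\lambda$ in (a). The worst-case exponent of optimally stopped self-distillation is therefore exactly $1/4$.

*Proof Sketch.* We choose $R$ to be a weighted Lipschitz norm on a graph. Each round then transports the probability of a wrong class along the graph, spending a budget $\lambda$ to increase the entropy.

The memorized labels could be discarded at a nearby vertex, at a cost of about $n^{-1/2}$. They can also enter a long chain whose vertex at distance $\ell$ has input probability $A(\ell)\propto\ell^{-1-\varepsilon}$. Moving outward gains entropy at a rate proportional to $|A'(\ell)|$. Returning and discarding gains it at a rate proportional to $A(\ell)/\ell$, which is slightly smaller. Small rounds therefore keep moving outward.

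The wrong label survives on the chain until $\tau\approx n^{-1/4}$. By then, weight decay has erased a genuine rare class. ∎

**Remark 1 (Comparison with Label Averaging).** A fixed linear smoother maps mean-zero noise to mean-zero noise. In Theorem 5.1, the dictionary is chosen before the labels are drawn, yet the students turn independent noise into a bias toward one predetermined wrong class. Label averaging therefore does not describe self-distillation with learned features in general.

## 6 Conclusion

Repeated self-distillation removes label noise with the exact softmax, for arbitrary distributions and for trained two-layer networks. With fixed features, it has the same guarantee as one round with the cumulative weight decay. With learned features it remains consistent, but its worst-case rate is the square root of the one-round rate. Appendix A discusses the scope of these results.

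## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- M. Burger, G. Gilboa, M. Moeller, L. Eckardt and D. Cremers. Spectral decompositions using one-homogeneous functionals. *SIAM J. Imaging Sci.*, 2016.
- G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.
- H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026a.
- H. Dang, P. Patil and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026b.
- R. Das and S. Sanghavi. Understanding self-distillation in the presence of label noise. *ICML*, 2023.
- B. Dong, J. Hou, Y. Lu and Z. Zhang. Distillation ≈ early stopping? arXiv:1910.01255, 2019.
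- T. Furlanello, Z. Lipton, M. Tschannen, L. Itti and A. Anandkumar. Born again neural networks. *ICML*, 2018.
- G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- A. Javanmard, R. Das, A. Epasto and V. Mirrokni. Self-boost via optimal retraining. arXiv:2505.15195, 2025.
- H. Jeong and H. W. Chung. Rethinking self-distillation: Label averaging and enhanced soft label refinement with partial labels. *ICLR*, 2025.
- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- H. Mobahi, M. Farajtabar and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.
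- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- D. Pareek, S. Du and S. Oh. Understanding the gains from repeated self-distillation. *NeurIPS*, 2024.
- O. Scherzer and J. Weickert. Relations between regularization and diffusion filtering. *J. Math. Imaging Vision*, 2000.
- K. Takanami, T. Takahashi and A. Sakata. The effect of optimal self-distillation in noisy Gaussian mixture model. arXiv:2501.16226, 2025.

## A Limitations and Future Works

We analyze global minimizers of (1) and make no claim about finding them efficiently for ReLU networks. Weight decay in deeper networks does not induce a norm, so Theorem 4.1 does not cover it.

The lower bound uses a diagonal network with a very large dictionary, and both $K$ and $1/\Delta$ grow subpolynomially. The exact exponent for ReLU networks, or for fixed $K$ and $\Delta$, remains open. Our results concern worst-case guarantees. Self-distillation can still outperform tuned weight decay on particular distributions.

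## B Two Basic Lemmas

Fix a reference model $g$ and write
$$q=\sigma(g),\qquad D_t=\mathrm{KL}_n(p_t\|q),\qquad\alpha=\mathrm{KL}_n(\pi\|q).$$
Note that $\mathbb E\alpha=\mathrm{App}(g)$.

**Lemma B.1.** *For either kind of penalty and all $t\ge1$,*
$$D_{t-1}-D_t\ge\langle p_{t-1}-p_t,f_t-g\rangle_n,\tag{3}$$
$$D_t-\alpha\le\langle p_t-\pi,f_t-g\rangle_n,\tag{4}$$
$$\mathcal E_n(f_t)\le2D_t+2\alpha.\tag{5}$$
*For $t\ge2$,*
$$\mathrm{KL}_n(p_{t-1}\|p_t)\le\lambda\big(\Omega(f_{t-1})-\Omega(f_t)\big).\tag{6}$$
*In particular, $\Omega(f_t)$ is nonincreasing.*

*Proof.* At each input, $\log p_t-\log q$ and $f_t-g$ differ by a multiple of the all-ones vector. For any array $u$ of probability vectors, this gives
$$\langle u-p_t,f_t-g\rangle_n=\mathrm{KL}_n(u\|q)-\mathrm{KL}_n(u\|p_t)-D_t.$$
Take $u=p_{t-1}$ for (3) and $u=\pi$ for (4).

Probability vectors satisfy $\|a-b\|^2\le\frac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)$, by Pinsker's inequality. The triangle inequality through $q$ then gives (5). Comparing the objective in round $t$ at $f_t$ and at $f_{t-1}$ gives (6). ∎

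**Lemma B.2.** *For any norm $R$ and any $r>0$,*
$$\mathbb E\sup_{R(f)\le r}\big(\mathcal E(f)-\mathcal E_n(f)\big)\le4r\rho_n,\qquad\mathbb E\|p_0-\pi\|_*\le2\rho_n.$$
*The second bound also holds for fixed inputs with independent labels.*

*Proof.* Maurer (2016) proves that, for $\Lambda$-Lipschitz maps $\psi_i:\mathbb R^K\to\mathbb R$,
$$\mathbb E\sup_f\sum_i\epsilon_i\psi_i(f(x_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{i,k}\epsilon_{ik}[f(x_i)]_k.$$
The softmax is $\frac12$-Lipschitz, so $z\mapsto\|\sigma(z)-\pi(x_i)\|^2$ is $\sqrt2$-Lipschitz. Symmetrization now gives the first bound.

Symmetrizing over the labels bounds the second expectation by $2\,\mathbb E\sup_{R(f)\le1}\frac1n\sum_i\epsilon_{i\hat y_i}[f(x_i)]_{\hat y_i}$. By Jensen's inequality, adding the terms with $k\ne\hat y_i$ can only increase this quantity. ∎

## C Proof of Theorem 3.1

Let $g=\theta\phi$ and $B=\|\theta\|$. Define
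$$r_s=\frac1n\sum_i\big(p_{s,i}-\pi(x_i)\big)\otimes\phi(x_i),\qquad Q=\frac{\|r_0\|^2}{\tau}+2\alpha+2\tau B^2.$$
Independence gives $\mathbb E\|r_0\|^2\le1/n$.

**The average over rounds.** Optimality in (1) says that $r_{s-1}-r_s=\lambda\theta_s$. By (4),
$$\|r_{s-1}\|^2-\|r_s\|^2\ge2\lambda\langle r_s,\theta_s\rangle\ge2\lambda\big(D_s-\alpha-B\|r_s\|\big).$$
Let $\bar r=\max_{0\le s\le t}\|r_s\|$. Summing up to any $u\le t$ gives
$$\|r_u\|^2+2\lambda\sum_{s=1}^uD_s\le\|r_0\|^2+2\tau\alpha+2\tau B\bar r\le\tau Q+\bar r^2/2.$$
Hence $\bar r^2\le2\tau Q$ and $\frac1t\sum_{s=1}^tD_s\le Q$.

**The last round.** By (3) and the monotonicity of $\|\theta_s\|$, for $s\le t$,
$$D_{s-1}-D_s\ge\lambda\langle\theta_s,\theta_s-\theta\rangle\ge\tfrac\lambda2\big(\|\theta_t\|^2-B^2\big).$$
Thus $D_s\ge D_t+\frac{(t-s)\lambda}2(\|\theta_t\|^2-B^2)$. Averaging over $s=1,\dots,t$ gives
$$Q\ge D_t+\tfrac{(t-1)\lambda}4\big(\|\theta_t\|^2-B^2\big).$$
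It follows that
$$D_t\le Q+\tau B^2/4,\qquad\tau\|\theta_t\|^2\le\tau B^2+8Q.\tag{7}$$
When $t=1$, the second inequality follows instead from $\lambda\|\theta_1\|\le2\bar r$.

**Fresh inputs.** Write $G(\theta')=(\mathcal E-\mathcal E_n)(\theta'\phi)$ and $Z(r)=\sup_{\|\theta'\|\le r}G(\theta')-G(0)$. The unit Frobenius ball has complexity at most $\sqrt{K/n}$, so Lemma B.2 gives $\mathbb EZ(r)\le4r\sqrt{K/n}$. Replacing one input changes $Z(r)$ by at most $2\sqrt2\,r/n$. McDiarmid's inequality gives
$$\Pr\big(Z(r)-\mathbb EZ(r)>u\big)\le e^{-nu^2/(4r^2)}.$$
Take $r=2^j\cdot32\sqrt{K/n}/\tau$ with $j\ge0$. Then $\mathbb EZ(r)\le\tau r^2/8$, and integrating the tail gives
$$\mathbb E\big(Z(r)-\tau r^2/4\big)_+\le2rn^{-1/2}e^{-4K\cdot4^j}.$$
These bounds sum to $O(K/(n\tau))$. Using the smallest such radius that is at least $\|\theta_t\|$, and $\mathbb EG(0)=0$, we obtain
$$\mathbb EG(\theta_t)\le\tau\,\mathbb E\|\theta_t\|^2+O\big(K/(n\tau)\big).$$
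Combining this with (5) and (7) proves the theorem. ∎

## D Proofs of Lemma 4.1, Theorem 4.1 and the Corollaries

### D.1 Proof of Lemma 4.1

Write $R_t=R(f_t)$ and $B=R(g)$. The first-order conditions for (1) are
$$\|p_{t-1}-p_t\|_*\le\lambda,\qquad\langle p_{t-1}-p_t,f_t\rangle_n=\lambda R_t.\tag{8}$$
Together with (3), they give
$$D_{t-1}-D_t\ge\lambda(R_t-B).\tag{9}$$
For $g=0$, we have $D_0=\log K$. Summing (9) and using the monotonicity of $R_t$ gives $\tau R_t\le\log K$.

For general $g$, put $E_t=D_t-\alpha$ and $s_t=\delta+t\lambda$. By (8), $\|p_t-\pi\|_*\le s_t$. Hence (4) gives $E_t\le s_t(R_t+B)$. Substituting the resulting lower bound on $R_t$ into (9),
$$s_{t+1}E_t\le s_tE_{t-1}+2\lambda s_tB\le s_tE_{t-1}+(s_{t+1}^2-s_t^2)B.$$
Therefore
$$V_t=s_{t+1}E_t-s_{t+1}^2B$$
is nonincreasing for $t\ge0$. We bound its initial value in two cases.

Suppose that $\lambda\le\delta$. The quantity $E_0$ equals the average entropy of $\pi$ minus $\langle p_0-\pi,g\rangle_n$. So $E_0\le\log K+\delta B$, and $V_0\le s_1\log K\le2\delta\log K$.

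Suppose that $\lambda>\delta$. Write $p_1-\pi=(p_1-p_0)+(p_0-\pi)$ in (4) and apply (8). This gives
$$E_1\le(\delta-\lambda)R_1+(\lambda+\delta)B,\tag{10}$$
so $V_1\le0$.

In both cases $V_t\le2\delta\log K$ for all $t\ge1$. Since $\tau\le s_{t+1}\le\delta+2\tau$, the lemma follows. ∎

### D.2 Proof of Theorem 4.1

We may assume $\rho_n\le\tau$, since otherwise the bound exceeds $2\ge\mathcal E(f_t)$. By (5) and Lemma 4.1,
$$\mathcal E_n(f_t)\le4\alpha+\frac{4\delta\log K}\tau+(2\delta+4\tau)R(g).\tag{11}$$
Take expectations and use $\mathbb E\delta\le2\rho_n$. Since $R(f_t)\le(\log K)/\tau$, Lemma B.2 shows that replacing $\mathcal E_n$ by $\mathcal E$ adds at most $4\rho_n(\log K)/\tau$. ∎

### D.3 Proof of Corollary 4.1

For $\zeta\in(0,1)$, the bounded function $\log((1-\zeta)\pi+\zeta/K)$ has approximation error at most $-\log(1-\zeta)$. ReLU networks with biases are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993), and hence dense in $L^1$. The functional $\mathrm{App}$ is Lipschitz in $L^1$, so $\inf_{g\in\mathcal F}\mathrm{App}(g)=0$. Theorem 4.1 gives the first claim.

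For the second claim, apply the argument for (2) on the set of inputs whose gap is at least $\Delta$. Then let $\Delta\downarrow0$. ∎

### D.4 Proof of Corollary 4.2

A linear map $\mathbf W$ is a ReLU network with $R\le2\sqrt K\|\mathbf W\|$.

(a) Let $u=p_t-p_0$. The Gram matrix dominates $(1-c)I$, so some $\mathbf W$ satisfies $\mathbf Wx_i=u_i$ for all $i$, with $\|\mathbf W\|^2\le n\|u\|_n^2/(1-c)$. By (8), $\|u\|_*\le\tau$. Testing against $\mathbf W$ gives
$$\|u\|_n\le2\tau\sqrt{Kn/(1-c)}\to0.$$

(b) Optimal neurons lie in the span of the inputs, so we may embed the inputs isometrically in a larger space. Write $x_i=\xi_{y_i}+\sqrt{1-c}\,z_i$. Here the $z_i$ are orthonormal and orthogonal to all $\xi_k$, and the $\xi_k$ are linearly independent because $c>d$.

For each $\zeta$, a linear map $g$ sends every $x_i$ to $\log((1-\zeta)\pi(x_i)+\zeta/K)$, with $R(g)$ bounded independently of $n$. Inequality (11) and $\mathbb E\delta\le4K/\sqrt n$ give $\mathbb E\,\mathcal E_n(f_t)\to0$. This proves the accuracy claim. Since $\pi$ is not uniform, it also shows that $\|f_t\|_n$ exceeds a positive constant with probability tending to one.

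At a global minimizer, $\sum_j\|a_j\|^2=\sum_j\|w_j\|^2=R_t$. Cauchy–Schwarz gives $\sum_i\|H(x_i)\|^2\ge n\|f_t\|_n^2/R_t$. Moreover,
$$\sum_i\|H(x_i)-\bar H_{y_i}\|^2\le\sum_i\|H(x_i)-H(\xi_{y_i})\|^2\le\sum_{i,j}\langle w_j,z_i\rangle^2\le R_t.$$
With probability tending to one, the ratio is therefore $O(R_t^2/n)=O(1/(n\tau^2))=o(1)$. ∎

## E Proof of Theorem 5.1

### E.1 Construction

Put $h=n^{-1/2}$ and $L=\log K$. Fix $\kappa\in(0,\frac12)$ such that
$$\Gamma=(1+\kappa)^{1+\varepsilon}\,\frac{1-2\kappa}{1-\kappa}>1.$$
This is possible because $\Gamma=1+\varepsilon\kappa+O(\kappa^2)$. Implied constants depend only on $\varepsilon$. Define
$$A_0=\frac1{4K},\qquad\ell_j=h(1+\kappa)^{j-1},\qquad A_j=\frac{A_0}4\Big(\frac h{\ell_j}\Big)^{1+\varepsilon}\quad(j\ge1).$$
Let $M$ be the largest index with $4\ell_M\le A_M$. Then
$$M=O(\log n),\qquad\ell_M=n^{-\frac{1+\varepsilon}{4+2\varepsilon}+o(1)}\ge n^{-1/4-\varepsilon/8-o(1)}.\tag{12}$$

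Every logit vector has the form $(v,b,-b,0,\dots,0)$. The input space consists of three regions.

**Region I** is the vertex set of a weighted graph.

- There are $n^3$ equiprobable *leaves*, with total probability $1/4$.
- There is a *chain* of vertices $1,\dots,M$. Vertex $j$ has probability $A_j$.
- A *ground* vertex carries all the probability not assigned elsewhere, which is $1/2-o(1)$.

Each leaf is joined to the ground by an edge of length $3h$, and to vertex $1$ by an edge of length $h$. The edge from $j$ to $j+1$ has length $\kappa\ell_j$. Thus $\ell_j$ is the distance from any leaf to $j$.

The value $b$ is shared by the whole region. The value $v$ depends on the vertex and is zero at the ground. For a leaf $u$, set $A_u=A_0$ and $\ell_u=h$. Define the *potential* $F(u)=A_uv(u)$, with $F=0$ at the ground. Let $S$ be the Lipschitz constant of $F$ in the graph metric. The norm on this region is $S+|b|$.

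**Region II** has $n$ equiprobable points, with total probability $1/4$. It has its own shared value $b'$ and an arbitrary $v$. Its norm is $\max|v|/(K^4h)+|b'|$.

**Region III** is a single point of probability $\ell_M/(2K)$. It has $b=0$ and norm $|v|$.

Let $R$ be the sum of the three norms. It is polyhedral, so it comes from a diagonal network. Problem (1) separates over the regions.

Define $g$ by $v=0$ and $b=b'=1/K$ on Regions I and II, and by $v=1$ on Region III. Set $\pi=\sigma(g)$. The true label is $2$ on the first two regions and $1$ on the third. The noise is class-conditional, $R(g)\le2$, and $\Delta\ge1/(2K^2)$.

On the unit ball of $R$, the value $|v|$ is at most $12Kh$ on the leaves and at most $K^4h$ on Region II. It is at most $1$ on the chain and on Region III. Hence all dictionary entries lie in $[-1,1]$, and
$$\rho_n\le K^4h+(M+4)h\le2K^4h.$$

**The sample.** Let $P$ be the set of sampled leaves with given label $1$, and let $N$ be the set of other sampled leaves. A union bound on collisions, together with the Chernoff and McDiarmid inequalities, shows that the following hold with probability $1-o(1)$.

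1. No leaf is sampled twice, $|P|=(1+o(1))nA_0$, and $|N|=(1+o(1))KnA_0$.
2. Uniformly in $j$, chain vertex $j$ is sampled $(1+o(1))nA_j$ times, and at most a $2/K$ fraction of these samples have label $1$.
3. The ground is sampled at least $n/3$ times, and Region III at most $n\ell_M/K$ times.
4. In Region I, the number of labels $2$ minus the number of labels $3$ is $nc_0$, where $c_0=\Theta(K^{-2})$ is positive.
5. At least $n/(10K)$ points of Region II are sampled exactly once and have label $1$.

For part (a), fix such a sample and any $\lambda\le h/K$. The rest of the argument for (a) is deterministic.

### E.2 Stopping Early or Late

Suppose that $\tau\le K^2h$. Apply $\|p_t-p_0\|_*\le\tau$ to the unit-norm function with $v=K^4h$ on the points in item 5 and zero logits elsewhere. At most $2n/K^2$ of these points can have predicted class-1 probability at most $1/2$. The others are misclassified, so $\mathrm{err}(f_t)\ge1/(80K)$.

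Suppose that $\tau>\ell_M/K$. Let $w\le\ell_M/K$ be the empirical weight of Region III. If $w=0$, its logit is zero. Otherwise, a round ending with a positive logit there has lowered the average class-1 probability by exactly $\lambda/w$. The preceding logit was then positive too. A positive logit in round $t$ would thus require a total decrease of $\tau/w>1$, which is impossible. A negative logit is excluded in the same way. The prediction is therefore uniform, and $\mathrm{err}(f_t)\ge\ell_M/(2K)$.

### E.3 The Wrong Label Survives

We now work in Region I, and consider only rounds with $t\lambda\le\ell_M/K$. Define the *mass* of a vertex $u$ other than the ground by
$$\mu_t(u)=\frac1{nA_u}\sum_{i:x_i=u}[p_{t,i}]_1.$$
Let $m_t$ be the total mass of $P$ and the chain, and let $\nu_t$ be the total mass of $N$. Initially, $m_0=1+o(1)$ and $\nu_0=0$.

**Lemma E.1.** *For all large $n$ and all $t\lambda\le\ell_M/K$, we have $m_t\ge1/2$.*

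*Proof.* The class-1 probability at $u$ is the logistic function of $v_t(u)-\beta_t$, where
$$\beta_t=\log(K-3+2\cosh b_t).$$
The loss is strictly convex in $b$ and in the values of $v$ at sampled vertices. By symmetry and induction on $t$, the function $v_t$ is constant on $P$ and constant on $N$.

Call $P$, and each chain vertex, a *site*. The total mass of a site is $1+o(1)$ times its class-1 probability. For $N$, the corresponding factor is $(1+o(1))K$.

**Step 1: Each round is a flow.** The constant $S$ is a maximum of linear functions, one for each directed edge. Its subgradients are convex combinations of those that attain the maximum. Optimality in $v$ therefore gives a nonnegative flow $J$ with the following properties.

- The net outflow at each vertex $u$ other than the ground is $\mu_{t-1}(u)-\mu_t(u)$.
- The total cost is $\sum_eJ_e\,\mathrm{len}(e)=\lambda$.
- Along every edge $e$ that carries flow, $F_t$ drops by exactly $S_t\,\mathrm{len}(e)$.

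Decompose $J$ into cycles and weighted paths that run from vertices with net outflow to vertices with net inflow. For any such path from $u$ to $z$, the last property and the definition of $S_t$ give
$$F_t(u)-F_t(z)=S_t\,\mathrm{dist}(u,z).\tag{13}$$
Every edge has length at least $\kappa h$, so
$$\sum_u|\mu_t(u)-\mu_{t-1}(u)|=O(\lambda/h)=O(1/K).\tag{14}$$

**Step 2: The shared logit barely moves.** Put $W_t=\sum_uA_u\mu_t(u)$. By (14), its total variation over the first $\lceil h/\lambda\rceil$ rounds is $O(1)$. For any $T\ge1$, Pinsker's inequality, (6), Cauchy–Schwarz and Lemma 4.1 give
$$\sum_{t=T+1}^{2T}|W_t-W_{t-1}|\le\sqrt{2T\lambda R(f_T)}\le\sqrt{2L}.$$
The remaining rounds are covered by $O(\log n)$ such blocks. The total variation of $W_t$ is therefore $O(\log^2n)$.

Let $w_0\ge1/3$ be the empirical weight of the ground, and let $w_1\ge W_t$ be that of the rest of Region I. Summing over Region I,
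$$\frac1n\sum_i\big([p_{t,i}]_2-[p_{t,i}]_3\big)=\frac{2w_0\sinh b_t}{K-2+2\cosh b_t}+\frac{2(w_1-W_t)\sinh b_t}{K-3+2\cosh b_t}.$$
By optimality in $b$, the left side changes by at most $\lambda$ per round. It starts at $c_0\gg\ell_M/K$, so it remains positive. Hence $b_t>0$, and the left side equals $c_0-t\lambda$ exactly.

It follows that $b_t=O(1/K)$ and $\beta_t=L+o(1)$. In this range, the right side has derivative $\Omega(1/K)$ in $b_t$ and $O(K^{-2})$ in $W_t$. Thus
$$|b_t-b_{t-1}|=O\big(|W_t-W_{t-1}|/K+K\lambda\big).$$
The total variation of $b_t$ is $o(1)$, and $d\beta/db=O(K^{-2})$. Also, $S_t+b_t$ is nonincreasing, by the comparison (6) applied to this region. We conclude that
$$\sum_{t\ge2}|\beta_t-\beta_{t-1}|=o(K^{-2}),\qquad\sum_{t\ge2}(S_t-S_{t-1})_+=o(1).\tag{15}$$

**Step 3: Only nearly empty sites can leak.** Call a round $t\ge2$ *critical* if $m_t<0.9$ and $\nu_t\ge0.01$. Call a path an *exit path* if it starts at a site and ends in $N$ or at the ground.

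In a critical round, the mass bounds give $v_t(j)\le L+3$ on the chain and $v_t\ge-5$ on $N$. Each leaf is also at distance $3h$ from the ground. For an exit path from $u$ to $z$, equation (13) therefore gives
$$S_t\ell_u\le S_t\,\mathrm{dist}(u,z)\le F_t(u)+\min\{3S_th,\ 5A_0\}.\tag{16}$$
We claim that the class-1 probability at $u$ is $O(K^{-\eta})$, for a constant $\eta\in(0,\frac12]$. There are three cases.

*Case $u\in P$.* Here $\mathrm{dist}(u,z)\ge2h$, so
$$F_t(1)\ge F_t(u)-S_th\ge\big(F_t(u)-5A_0\big)/2.$$
Since $F_t(1)\le A_0(L+3)/4$, we obtain $v_t(u)\le5+(L+3)/2$.

*Case $u=j<M$.* We may assume $v_t(j)\ge L/2$. If $\ell_j\ge3h/\kappa$, then $3S_th\le\kappa S_t\ell_j$. Otherwise $A_j=\Omega(A_0)$, so $5A_0\le\kappa F_t(j)$ for large $n$. In either case, (16) gives $S_t\ell_j\le F_t(j)/(1-\kappa)$. Hence
$$F_t(j+1)\ge F_t(j)-\kappa S_t\ell_j\ge\frac{1-2\kappa}{1-\kappa}F_t(j).$$
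This says that $v_t(j+1)\ge\Gamma v_t(j)$. Therefore $v_t(j)\le(L+3)/\Gamma$.

*Case $u=M$.* Its only edge has length $\Omega(\ell_M)$. By Step 1, $\mu_t(M)\le\mu_0(M)+O(t\lambda/\ell_M)=O(1/K)$.

The claim follows because $\beta_t=L+o(1)$ and $\Gamma>1$. By (14), the same probability bound holds at $u$ in round $t-1$.

In all three cases $F_t(u)\le A_uL$. Use the first term of the minimum in (16) when $\ell_u\ge6h$, and the second otherwise. This gives
$$S_t=O(A_uL/\ell_u).\tag{17}$$

**Step 4: The total leakage is small.** We show that the exit paths in all critical rounds have total weight $o(1)$.

First consider paths whose endpoint satisfies $F_t(z)<F_{t-1}(z)$. Such an endpoint lies in $N$, whose mass can then increase only through the change in $\beta_t$. The weight of these paths in round $t$ is at most
$$\nu_t-\nu_{t-1}\le2K|\beta_t-\beta_{t-1}|.$$
By (15), these weights sum to $o(1)$.

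Now fix a site, represented by a vertex $u$. Let $\mathcal T_u$ be the set of critical rounds in which it has an exit path with $F_t(z)\ge F_{t-1}(z)$. In such a round, subtract (13) from
$$F_{t-1}(u)-F_{t-1}(z)\le S_{t-1}\,\mathrm{dist}(u,z).$$
Since $\mathrm{dist}(u,z)\le4\ell_u$, this gives
$$v_{t-1}(u)-v_t(u)\le\frac{4\ell_u}{A_u}|S_{t-1}-S_t|.$$
The derivative of the logistic function is at most its value. By Step 3, the site loses mass at most
$$O(K^{-\eta})\Big(\frac{4\ell_u}{A_u}|S_{t-1}-S_t|+|\beta_{t-1}-\beta_t|\Big)\tag{18}$$
in this round. This loss bounds the weight of all paths that start at the site.

The first round in $\mathcal T_u$ contributes $O(1/K)$, by (14). After that round, (15) and (17) bound the total variation of $S_t$ by $O(A_uL/\ell_u)+o(1)$. Since $4\ell_u\le A_u$, the bounds (18) sum to $O(LK^{-\eta})$.

There are $M+1$ sites, so the total is $O(MLK^{-\eta})=o(1)$.

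**Step 5: Conclusion.** Let $\Psi_t=m_t+\min\{\nu_t,0.01\}$.

Suppose that $\nu_t<0.01$. Then $F_t<0$ on $N$. Any two leaves are within distance $2h$, so every leaf has $F_t<2S_th\le3S_th$. By Step 1, no flow enters the ground. Thus $m_t+\nu_t\ge m_{t-1}+\nu_{t-1}$, which implies $\Psi_t\ge\Psi_{t-1}$.

Suppose instead that $\nu_t\ge0.01$. Then $\Psi_{t-1}-\Psi_t\le m_{t-1}-m_t$, which is at most the weight of the exit paths in round $t$.

Now assume that $m_t<1/2$ for some $t$. Let $t_0<t$ be the last earlier round with $m_{t_0}\ge0.9$. By (14), $t_0\ge1$. Each round in $(t_0,t]$ is either critical or does not decrease $\Psi$. Step 4 gives $\Psi_t\ge0.9-o(1)$, which contradicts $\Psi_t<0.51$. ∎

### E.4 Completing the Proof

**Part (a).** It remains to treat $K^2h<\tau\le\ell_M/K$. Lemma 4.1 gives $S_t\le L/\tau$. On $P$, therefore,
$$v_t\le3S_th/A_0\le12L/K,$$
and $P$ has mass $O(1/K)$.

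By Lemma E.1, some chain vertex then has class-1 probability at least $1/(4M)$. Its class-2 probability is $O(1/K)$, because $b_t=O(1/K)$. Since $K\gg M$, this vertex is misclassified, and $\mathrm{err}(f_t)\ge A_M\ge4\ell_M$.

Together with Section E.2 and (12), this gives
$$\mathrm{err}(f_t)\ge\ell_M/(2K)\ge n^{-1/4-\varepsilon}$$
for all $t$ and all $\lambda\le h/K$.

**Part (b).** Let $\lambda=K^6h$. The supremum of $\mathcal E-\mathcal E_n$ over $\{R\le6\}$ is nonnegative, since the difference vanishes at $g$. Lemma B.2 and Markov's inequality show that, with probability $1-O(K^{-2})$,
$$\delta\le\lambda/2,\qquad\sup_{R(f)\le6}\big(\mathcal E(f)-\mathcal E_n(f)\big)\le\lambda.$$
Here $\alpha=0$ and $R(g)\le2$, so (10) gives
$$0\le D_1\le-\tfrac\lambda2R(f_1)+3\lambda.$$
Hence $R(f_1)\le6$ and $D_1\le3\lambda$. By (5), $\mathcal E(f_1)\le7\lambda$. Finally, (2) gives
$$\mathrm{err}(f_1)\le56K^{10}h=n^{-1/2+o(1)}.\qquad∎$$
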